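# Contingent Sibling Priorities and the Cost of Strategy-Proofness in the Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the school choice model of Rios, Bobbio, Carvalho and Torrico (2024), a student gains priority at a school when a sibling is assigned there. They state that the resulting stable mechanisms are strategy-proof in the large. We show that this is false, and we determine the worst-case cost of restoring the property. The following results hold for absolute priorities under each of their four tie-breaking rules.

Every mechanism that returns a contingent stable matching whenever one exists lets some student, in arbitrarily large markets, raise the probability of her first choice by nearly $1/2$. For the rank-optimal mechanism the gain is nearly $1$. If the clearinghouse may ignore some priorities but must keep the limiting gain at most $\varepsilon$, the best possible guarantee on the number of families kept together is exactly a fraction $\varepsilon$ of the optimum. The construction has four schools, two levels, two priority groups and families of size at most two. Finally, in families of $k$ children in distinct levels, strategy-proofness in the large can force a priority provider to be ignored with probability arbitrarily close to $1-1/k$. A mechanism that is strategy-proof for every student matches this bound.

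## 1. Introduction

School districts value the deferred acceptance algorithm (DA) of Gale and Shapley (1962) because it respects priorities and makes it safe to list schools truthfully. Both properties rely on priorities being fixed in advance. When siblings apply in the same year, however, the priority of one child depends on where the other is placed. Chile deals with this by processing levels from highest to lowest, so that priority passes only from older to younger children (Correa et al. 2022).

Rios et al. (2024) remove this restriction. They define *contingent priorities*, which can pass in any direction within a family, and they compute rank-optimal stable matchings by integer programming. Their priorities are either *hard*, and always enforced, or *soft*, and enforced at the discretion of the clearinghouse. On Chilean data, the approach can keep substantially more siblings together than current practice. They note that it can be manipulated, but their Proposition 5 states that it is strategy-proof in the large (SP-L) in the sense of Azevedo and Budish (2019). If so, a large district could adopt contingent priorities at no cost in incentives.

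This paper has two goals: (i) to decide whether any selection from the contingent stable matchings is SP-L, and (ii) to measure how much of the benefit of contingent priorities is compatible with good incentives.

### 1.1. Contributions

All results concern absolute priorities, unless stated otherwise. They hold for single and multiple tie-breaking, at the individual or the family level.

**Hard priorities.** No mechanism that selects a contingent stable matching whenever one exists is SP-L. With two schools, two levels and one priority group, a student can gain nearly $1/2$ by deleting her second choice (Theorem 1). For partial priorities with multiple individual tie-breakers, she can gain nearly $1/32$. This refutes Proposition 5 of Rios et al. (2024) in these cases, and no change of objective function repairs it.

**Families kept together.** Our main result is an exact trade-off for soft priorities. A mechanism whose limiting gain from misreporting is at most $\varepsilon$ cannot guarantee more than a fraction $\varepsilon$ of the optimal number of families together (Theorem 2). Running an optimal algorithm with probability $\varepsilon$, and DA otherwise, attains this fraction. The same construction shows that the rank-optimal hard and soft mechanisms admit gains arbitrarily close to $1$.

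The loss does not depend on comparing with the best stable matching. In a second market, *every* contingent stable matching keeps almost all families together, while every SP-L soft mechanism keeps almost none together (Theorem 3). Both markets have two levels, two priority groups and families of size at most two.

**Ignored providers.** With families of $k$ children in distinct levels, an SP-L soft mechanism can be forced to ignore a priority provider with probability nearly $1-1/k$ (Theorem 4). A polynomial-time mechanism that is exactly strategy-proof for students never exceeds $1-1/k$ for such families.

These are worst-case results. Our markets contain heavily oversubscribed schools, and students with siblings are a small share of the applicants. We make no claim about the size of the gains in the Chilean data.

### 1.2. Organization

Section 2 reviews related work, and Section 3 presents the model. Section 4 treats hard priorities, and Section 5 treats soft priorities. Section 6 concludes. The proofs are in the appendices.

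## 2. Literature

**Matching with families.** The closest work is Rios et al. (2024), whose model we use and whose September 2024 version we cite. Their Propositions 3 and 4 give a six-student market in which one child profits from misreporting to the rank-optimal mechanism. Our bounds cover all selection rules and soft priorities, and they persist as the market grows.

Dur et al. (2022) obtain strategy-proof mechanisms when siblings must be placed together, using a different solution concept. Csáji and Sun (2026) maximize the number of families together over the classical stable matchings. Aziz et al. (2026) study existence and complexity for families with joint preferences. In the last two papers, priorities do not depend on the matching.

**Incentives in large markets.** With fixed priorities, student-proposing DA is strategy-proof for students (Dubins and Freedman 1981, Roth 1982). Under suitable conditions, market size also weakens the incentives of schools (Kojima and Pathak 2009) and of participants in markets with few couples (Kojima et al. 2013, Ashlagi et al. 2014). Azevedo and Budish (2019) introduce SP-L and derive it from envy-freeness. Nguyen (2026) gives examples with regional quotas in which the gains from misreporting do not vanish.

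Theorem 1 adapts the argument of Roth (1982), in which either of two agents can eliminate one of two stable matchings by truncating a list. Here the two agents are siblings, so their conflict survives in a market of any size. One of our existence proofs uses monotone cutoffs, in the spirit of Azevedo and Leshno (2016).

**Approximation without money.** We measure the cost of incentives by a worst-case ratio, as in Procaccia and Tennenholtz (2013). The mechanism in Section 5.2 modifies the sequential algorithm of Correa et al. (2022). Its use of a random order is familiar from random dictatorship (Gibbard 1977) and impartial selection (Fischer and Klimm 2015).

## 3. Model

We first recall the model of Rios et al. (2024).

**Students and schools.** Students are partitioned into families, and each student belongs to a level. A *class* is a pair $(c,\ell)$ of a school and a level, and it has $q_c^\ell$ seats. Each student submits a strict list of acceptable schools. A matching $\mu$ assigns each student to a listed school or leaves her unassigned, subject to the capacities. A family with at least two children is *together* if all of them attend the same school.

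**Priorities.** At each school $c$, student $s$ has a priority group and a tie-breaker $p_{s,c}$. The *initial order* sorts students by group and then by tie-breaker, with smaller values first. Tie-breakers are uniform on $(0,1)$ and independent of the lists. The four *tie-breaking rules* make one independent draw per student (STB), per student and school (MTB), per family (STB-F), or per family and school (MTB-F). Remaining ties between siblings are broken at random.

**Contingent priorities.** Given $\mu$, a student *demands* $c$ if she weakly prefers it to her assignment. A student $s$ in level $\ell$ is *entitled* to $c$ if she demands it and fewer than $q_c^\ell$ students of her level who demand $c$ precede her in the initial order. She is a *provider* if she is assigned to $c$, is entitled to $c$, and has a sibling who demands $c$.

Let $Z$ be a set of providers with at most one member per family and school. A student is *backed* at $c$ if $Z$ contains a sibling of hers who is assigned to $c$. The *contingent order* at $c$ differs from the initial order only within the last group:

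- Under *absolute* priorities, a student is *prioritized* at $c$ if she is backed there, or if she belongs to $Z$ and attends $c$ with a sibling. Prioritized students precede the rest of the last group, and each part is sorted by tie-breaker.
- Under *partial* priorities, a backed student uses the smaller of her own tie-breaker and that of her sibling in $Z$.

**Definition 1 (Stability).** A matching is *stable for $Z$* if, whenever a student prefers $c$ to her assignment, her class at $c$ is filled by students who precede her in the contingent order. It is *soft stable* if it is stable for some $Z$. It is *hard stable* (or *contingent stable*) if it is stable for the set $Z$ that contains, for each family and school with a provider, the provider with the best tie-breaker.

Hard stable matchings are soft stable. So is the outcome of DA, with $Z=\emptyset$.

**Mechanisms.** A mechanism maps lists and tie-breakers to a matching. It may randomize, and it need not be anonymous. A *hard mechanism* returns a hard stable matching whenever one exists. A *soft mechanism* always returns a matching and a set $Z$ for which it is stable.

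A hard (soft) stable matching is *rank-optimal* if it minimizes the sum of the students' ranks among the hard (soft) stable matchings. As in the simulations of Rios et al. (2024), the rank of an unassigned student is the length of her list plus one.

### 3.1. Large Markets

A *kind* of family specifies the number of children and the level and groups of each. A *type* is a kind together with a list for each child. An *economy* consists of finitely many schools, levels and kinds, a weight $w(t)>0$ for every type $t$ of these kinds, and a capacity coefficient $\kappa_c^\ell>0$ for every class. In particular, all combinations of lists have positive weight.

Let $W=\sum_t w(t)$. The $n$-th market has $\lceil Wn\rceil$ families, whose types are drawn independently with probabilities $w(t)/W$, and capacities $q_c^\ell=\lfloor\kappa_c^\ell n\rfloor$. We choose one family uniformly at random, and write $\Pr_t$ and $\mathbb E_t$ for probability and expectation given that it reports $t$.

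**Definition 2.** A mechanism is *$\varepsilon$-SP-L* if the following holds in every economy. Let types $t$ and $t'$ differ only in the list of one child $s$, and let $u$ be a utility function with values in $[0,1]$ that represents her list in $t$. Then
$$\limsup_{n\to\infty}\Big(\mathbb E_{t'}[u(\mu(s))]-\mathbb E_t[u(\mu(s))]\Big)\le\varepsilon .$$
A mechanism is *SP-L* if this holds with $\varepsilon=0$.

For $\varepsilon=0$, this is the condition of Azevedo and Budish (2019) with families as the units that are sampled. We consider only changes to one child's list that benefit that same child, as in the examples of Rios et al. (2024). Our impossibility results therefore also apply when parents can change all their lists and can weight their children's utilities arbitrarily.

## 4. Hard Priorities

The following example shows why market size does not help.

**Example 1.** School $c_1$ has spare seats in level 1 and is heavily oversubscribed in level 2. School $c_2$ has the opposite pattern. A level-1 child lists $c_2\succ c_1$, and her level-2 brother lists $c_1\succ c_2$. Neither is likely to win a first choice by lottery, so stability places both at $c_1$ or both at $c_2$.

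If the sister deletes $c_1$, she can no longer back her brother. He goes to $c_2$, and hard priorities then require that she be admitted there. In the same way, he can secure $c_1$ by deleting $c_2$. Under truthful lists, one of the two outcomes has probability at most $1/2$, so one of these deletions gains about $1/2$. $\square$

The family stays together after either deletion. Thus a parent who simply prefers one school for both children has the same incentive. To turn the example into a theorem, we must also show that hard stable matchings exist whatever the other students report.

**Theorem 1.**

1. *Under absolute priorities and any of the four tie-breaking rules, no hard mechanism is $\varepsilon$-SP-L for any $\varepsilon<1/2$.*
2. *Under partial priorities and MTB, no hard mechanism is $\varepsilon$-SP-L for any $\varepsilon<1/32$.*

*Both bounds hold in economies with two schools, two levels, one group, families of size at most two, and lists drawn independently across students. They remain valid if the student does not observe her sibling's list.*

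**Remark 1.** The proof of Proposition 5 in Rios et al. (2024) applies the envy-freeness criterion of Azevedo and Budish within contingent groups. That criterion requires groups that are fixed before reports are made. In Example 1, a student changes her contingent group by changing her report. Theorem 1 makes no claim about partial priorities under the other three rules.

## 5. Soft Priorities

Soft priorities escape Theorem 1, since DA is a soft mechanism. We now ask how far beyond DA a mechanism can go. Throughout this section, priorities are absolute and the tie-breaking rule is any of the four.

### 5.1. Families Kept Together

Let $\tau(\mu)$ be the share of two-child families that are together in $\mu$.

**Theorem 2.** *For every $\delta>0$, there is an economy with four schools, two levels, two groups and families of size at most two such that:*

1. *With probability tending to one, a hard stable matching exists, and every rank-optimal hard stable matching and every rank-optimal soft stable matching has $\tau\ge1-\delta$.*
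2. *For every $\varepsilon\in[0,1]$, every hard or soft mechanism that is $\varepsilon$-SP-L has $\limsup_n\mathbb E[\tau]\le\varepsilon+\delta$.*

Table 1 gives the main types of the economy, where $\theta$ is small and $M$ is large.

**Table 1. Main types in Theorem 2.**

| Type | Level-1 list | Level-2 list | Weight |
|---|---|---|---|
| Family $\alpha$ | $c_2\succ c_1$ | $c_1\succ c_2$ | $1$ |
| Family $\beta$ | $c_2\succ c_4$ | $c_1\succ c_2$ | $\theta$ |
| Family $\gamma$ | $c_3\succ c_4$ | $c_3$ | $1$ |
| Level-1 mover | $c_4\succ c_1$ | | $1+\theta$ |
| Level-2 mover | | $c_2\succ c_3$ | $1$ |
| Outsider | $c_1$ | | $\theta$ |
| Crowd at $(c_2,1)$ | $c_2$ | | $M$ |
| Crowd at $(c_3,1)$ | $c_3$ | | $M$ |
| Crowd at $(c_1,2)$ | | $c_1$ | $M$ |

The idea is that vacancies circulate. An $\alpha$-family that enters $c_1$ frees a level-2 seat at $c_2$. A mover takes that seat and frees one at $c_3$. This lets a $\gamma$-family enter $c_3$, which frees a level-1 seat at $c_4$. A second mover takes it and frees a seat at $c_1$ for the next $\alpha$-family.

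In each round, outsiders absorb a share of about $\theta$ of the vacancies. The loss is replaced only when level-1 children of $\beta$-families leave $c_4$ for $c_2$. Hence $\tau$ is essentially at most the admission rate of these children at $c_2$. But the level-1 children of $\alpha$-families also rank $c_2$ first, are far too numerous to be admitted, and can imitate $\beta$ by changing their second choice. So this rate cannot be much larger than $\varepsilon$.

The bound is attained by a coin flip.

**Proposition 1.** *For every $\varepsilon\in[0,1]$, there is an $\varepsilon$-SP-L soft mechanism that, in every instance, keeps together in expectation at least $\varepsilon$ times as many families as any soft stable matching.*

**Corollary 1.** *The best worst-case ratio of an $\varepsilon$-SP-L soft mechanism for the number of families together is exactly $\varepsilon$. Moreover, no mechanism that selects a rank-optimal hard stable matching whenever one exists, or that selects a rank-optimal soft stable matching, is $\varepsilon$-SP-L for any $\varepsilon<1$.*

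One might still hope to compete with the *worst* hard stable matching. The next result rules this out.

**Theorem 3.** *For every $\delta>0$, there is an economy with three schools, two levels, two groups and families of size at most two such that:*

1. *With probability tending to one, a hard stable matching exists, and every hard stable matching has $\tau\ge1-\delta$.*
2. *For every $\varepsilon\in[0,1]$, every soft mechanism that is $\varepsilon$-SP-L has $\limsup_n\mathbb E[\tau]\le\sqrt{2\varepsilon}+\delta$.*

### 5.2. Ignored Providers

Rios et al. (2024) recommend soft priorities combined with a minimum number of enforced providers. This suggests a guarantee for each provider in place of a guarantee on the total. We say that a provider at $c$ is *ignored* if $Z$ contains no member of her family assigned to $c$. Let $H_m=1+\frac12+\dots+\frac1m$.

**Theorem 4.** *For every $k\ge2$ and $\delta>0$, there is an economy with $k$ schools, $k$ levels and one group, in which every family has one child or one child per level, with the following property. There are types $t_1,\dots,t_k$, carrying all but a share $\delta$ of the weight of the $k$-child families, such that every $\varepsilon$-SP-L soft mechanism satisfies*
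$$\liminf_{n\to\infty}\ \frac1k\sum_{j=1}^k\Pr\nolimits_{t_j}[\text{child $j$ is an ignored provider}]\ \ge\ 1-\frac1k-\varepsilon H_{k-1}-\delta .$$

In a family of type $t_j$, only child $j$ has a realistic chance of being a provider, so there is no conflict within the family. She must be ignored because families that do have a conflict could imitate this type.

The following *anchor mechanism* matches the bound for $\varepsilon=0$.

1. Order the levels uniformly at random. In each family whose children are in distinct levels, the child in the earliest level is the *anchor*.
2. Run student-proposing DA level by level in this order. Within the last group at school $c$, move to the front the students who have a sibling that is an anchor already assigned to $c$.
3. Let $Z$ be the set of anchors who are providers in the final matching.

**Proposition 2.** *The anchor mechanism is a soft mechanism and runs in polynomial time. For every order of levels and all tie-breakers, no student can improve her assignment by changing her list. In every instance, a student whose family has at most $k$ children, all in distinct levels, is an ignored provider with probability at most $1-1/k$.*

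## 6. Conclusions

A large market prevents a student from influencing the competition at a school, but she can still influence where her sibling goes. Under absolute contingent priorities, this is enough to make every hard mechanism manipulable. Soft priorities restore incentives, and for siblings in distinct levels they can protect each provider with probability $1/k$. They cannot, however, combine strategy-proofness in the large with any positive worst-case fraction of the optimal number of families together.

Two questions remain open. Theorems 2 and 3 use two priority groups, and we do not know whether a constant fraction is attainable with one. We also do not know whether the guarantee of Proposition 2 extends to siblings in the same level.

## References

Ashlagi I, Braverman M, Hassidim A (2014) Stability in large matching markets with complementarities. *Operations Research* 62(4).

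Azevedo EM, Budish E (2019) Strategy-proofness in the large. *Review of Economic Studies* 86(1).

Azevedo EM, Leshno JD (2016) A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124(5).

Aziz H, Csáji G, Sun Z, Yokoo M (2026) Fairness and non-wastefulness in matching with siblings and initial enrollments: Compatibility and complexity. arXiv:2610.01041.

Correa J, et al. (2022) School choice in Chile. *Operations Research* 70(2).

Csáji G, Sun Z (2026) Maximally diverse stable matchings: Optimizing arbitrary institutional objectives. arXiv:2604.27823.

Dubins LE, Freedman DA (1981) Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly* 88(7).

Dur U, Morrill T, Phan W (2022) Family ties: School assignment with siblings. *Theoretical Economics* 17(1).

Fischer F, Klimm M (2015) Optimal impartial selection. *SIAM Journal on Computing* 44(5).

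Gale D, Shapley LS (1962) College admissions and the stability of marriage. *American Mathematical Monthly* 69(1).

Gibbard A (1977) Manipulation of schemes that mix voting with chance. *Econometrica* 45(3).

Kojima F, Pathak PA (2009) Incentives and stability in large two-sided matching markets. *American Economic Review* 99(3).

Kojima F, Pathak PA, Roth AE (2013) Matching with couples: Stability and incentives in large markets. *Quarterly Journal of Economics* 128(4).

Nguyen T (2026) What makes a market large? arXiv:2612.06241.

Procaccia AD, Tennenholtz M (2013) Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1(4).

Rios I, Bobbio F, Carvalho M, Torrico A (2024) Stable matching with contingent priorities. arXiv:2409.04914.

Roth AE (1982) The economics of matching: Stability and incentives. *Mathematics of Operations Research* 7(4).

## A. Appendix to Section 3: Technical Lemmas

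The *mass* of a set of students or families is its cardinality divided by $n$. Terms $o(1)$ refer to $n\to\infty$ in a fixed economy. Constants in $O(\cdot)$ are absolute, and we take $n$ large enough for these terms to absorb the $o(1)$ terms.

**Lemma 1.**

(a) *The expected mass of the type-$t$ families that have a given property $E$ is $w(t)\Pr_t[E]+o(1)$.*

(b) *Let $t$ and $t'$ differ only in the list of $s$, and let $U$ be an initial segment of her list in $t$. An $\varepsilon$-SP-L mechanism satisfies $\Pr_{t'}[\mu(s)\in U]\le\Pr_t[\mu(s)\in U]+\varepsilon+o(1)$.*

*Proof.* Part (a) is linearity of expectation. For (b), the indicator of $U$ is a uniform limit of utility functions that represent the list. $\square$

**Lemma 2.** *Let $\mu$ be stable for $Z$.*

(a) *A student assigned to $c$ is entitled to $c$ or backed at $c$.*

(b) *Suppose that there are two groups, and that at most $q_c^\ell$ students of level $\ell$ list $c$ and are in group 1 there. Then each of them obtains $c$ or a better school, and those assigned to $c$ are entitled to it.*

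*Proof.* (a) Suppose that $s$ is assigned to $c$ but is not entitled. At least $q_c^\ell$ students of her level demand $c$ and precede her initially, so one of them is not assigned to $c$. Since $s$ is not entitled, $s\notin Z$. If she is not backed either, that student still precedes her in the contingent order, contradicting stability.

(b) In both orders, only group-1 students precede a group-1 student, and fewer than $q_c^\ell$ of them list $c$. $\square$

**Regular markets.** Fix a type $t$ and a nonempty set $J$ of (child, school) pairs, and let $F_J$ be the distribution function of $\min_{(s,c)\in J}p_{s,c}$. By the law of large numbers and the Glivenko–Cantelli theorem, the following holds with probability $1-o(1)$: for all $t$ and $J$, and uniformly in $x\in[0,1]$, the type-$t$ families with $\min_Jp\le x$ have mass $w(t)F_J(x)+o(1)$.

We call a market *regular* if this holds and no two families share a tie-breaker value. Since every type has positive probability, the market is also regular with probability $1-o(1)$ under each $\Pr_t$. Masses are bounded, so irregular markets contribute $o(1)$ to every expectation below.

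**Crowded classes.** Each construction has a large parameter $M$. A class is *crowded* if:

- its capacity coefficient is at most $2$;
- all students of its level are in the last group at its school; and
- the students of its level who have no siblings and rank its school first have weight at least $M$.

A family is *lucky* if one of its tie-breakers is at most $3/M$, and *unlucky* otherwise.

**Lemma 3.** *In a regular market with $n$ large, no member of an unlucky family is entitled to a crowded class. If a matching that is stable for $Z$ assigns her to one, then she is backed there. In particular, she has a sibling who attends the same school and is entitled to it.*

*Proof.* Students of mass at least $3-o(1)>2$ rank the school first and have a tie-breaker at most $3/M$ there. They all demand it and precede her. The rest follows from Lemma 2(a). $\square$

## B. Appendix to Section 4: Hard Priorities

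**Lemma 4.** *Consider an instance with two levels in which each family has at most one child per level and no two families share a tie-breaker value. Let $d_1\ne d_2$ be schools such that all level-$\ell$ students are in the last group at $d_\ell$. Call the classes other than $(d_1,1)$ and $(d_2,2)$ open.*

*If the open classes have unlimited capacity, then a hard stable matching exists under absolute priorities, and under partial priorities with MTB. It remains hard stable for any capacities of the open classes that it respects.*

*Proof.* For a student $s$ in level $\ell$, write $p_s=p_{s,d_\ell}$. Let $h(s)$ be her favorite listed school other than $d_\ell$, or being unassigned if there is none. Call her *eager* if she ranks $d_\ell$ first. If she has a sibling $s'$ with $h(s')=d_\ell$, put
$$p_s^+=p_s-1\quad\text{(absolute)},\qquad p_s^+=\min\{p_s,p_{s',d_\ell}\}\quad\text{(partial)}.$$
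Otherwise, put $p_s^+=p_s$.

Let the cutoff $\lambda_\ell$ range over the finite set consisting of $-\infty$ and the values $p_s,p_s^+$ of level $\ell$. A level-$\ell$ student *wins* if she is eager and $p_s\le\lambda_\ell$. Define a set $A$ of admitted students as follows.

- A level-2 student is in $A$ if she wins, or if she is eager, $p_s^+\le\lambda_2$, and her sibling does not win.
- A level-1 student is in $A$ if she wins, or if she is eager, $p_s^+\le\lambda_1$, and her sibling is not in $A$.

A student without siblings is in $A$ exactly when she wins.

The number $N_\ell$ of level-$\ell$ students in $A$ is nondecreasing in $\lambda_\ell$ and nonincreasing in $\lambda_{3-\ell}$. It is zero at $\lambda_\ell=-\infty$. Raising $\lambda_\ell$ to its next value affects only one family, so it raises $N_\ell$ by at most one.

Let $\phi_\ell(\lambda_{3-\ell})$ be the largest $\lambda_\ell$ with $N_\ell\le q_{d_\ell}^\ell$. Both maps are nondecreasing, so $\phi_1\circ\phi_2$ has a fixed point $\lambda_1$ on its finite domain. Put $\lambda_2=\phi_2(\lambda_1)$. For each $\ell$, either $N_\ell=q_{d_\ell}^\ell$ or every eager student of level $\ell$ wins.

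Assign the students in $A$ to their first choice and every other student $s$ to $h(s)$. Nobody prefers an open class to her assignment. Hence everyone in an open class is entitled to it, for any capacities that the matching respects.

It remains to compare students at $(d_\ell,\ell)$. The contingent order there sorts students by a key. Under absolute priorities the key is $p_s-1$ for prioritized students and $p_s$ for the others. Under partial priorities it is the tie-breaker in use. We show that admitted students have key at most $\lambda_\ell$, and that the other eager students have a larger key.

- If $s$ wins, her key is at most $p_s\le\lambda_\ell$.
- If $s\in A$ does not win, then $p_s^+<p_s$, so she has a sibling $s'$ with $h(s')=d_\ell$. In either level, the definition of $A$ gives $s'\notin A$. Thus $s'$ is a provider at $d_\ell$, and the key of $s$ is $p_s^+\le\lambda_\ell$.
- If $s\notin A$ is eager, then $p_s>\lambda_\ell$, and this is her key unless she is backed. If she is backed, her key is $p_s^+$. Her sibling is then outside $A$ and does not win, so $s\notin A$ implies $p_s^+>\lambda_\ell$.

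Therefore the matching is hard stable. $\square$

**Proof of Theorem 1.** Put $d_1=c_2$ and $d_2=c_1$. Students without siblings have weight $M+1$ in each level, and families with one child per level have total weight $1$. Each level-$\ell$ student independently reports the *main list* $d_\ell\succ c_\ell$ with probability $M/(M+1)$. The remaining probability is spread evenly over the other lists.

The classes $(c_\ell,\ell)$ have coefficient $W+1$, so they can seat everyone. By Lemma 4, a hard mechanism almost surely returns a hard stable matching, whatever the capacities of the other two classes.

Let $t$ be the type in which both children report the main list. Let $t_i$ be obtained from $t$ by shortening the list of child $i$ to $d_i$. Define
$$G_i=\Pr\nolimits_{t_i}[\text{child $i$ attends }d_i]-\Pr\nolimits_t[\text{child $i$ attends }d_i].$$
By Lemma 1(b), an $\varepsilon$-SP-L mechanism has $G_1+G_2\le2\varepsilon+o(1)$.

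*Absolute priorities.* Give the classes $(d_\ell,\ell)$ coefficient $2$, so that they are crowded. Suppose that the market is regular and the chosen family is unlucky. This has probability $1-O(1/M)$.

Under $t$, Lemma 3 shows that at most one child attends her first choice. Under $t_1$, child 1 is not at $c_1$, so by Lemma 3 neither is child 2. Hence child 2 attends $c_2$ and is a provider. If child 1 did not attend $c_2$, she would be backed there, and $(c_2,1)$ would be filled by prioritized students. This is impossible, since the level-1 students with siblings have mass $1+o(1)<2$. So child 1 attends $c_2$. The case of $t_2$ is symmetric, and thus $G_1+G_2\ge1-O(1/M)$.

*Partial priorities with MTB.* Give the classes $(d_\ell,\ell)$ coefficient $M/2$, and consider a regular market. A level-$\ell$ student at $d_\ell$ uses a tie-breaker of at most $\frac12+\frac3M$. Otherwise, students of mass at least $\frac M2+3-o(1)$ would rank $d_\ell$ first and precede her. Conversely, a level-$\ell$ student who ranks $d_\ell$ first and uses a tie-breaker below $\frac12-\frac3M$ attends it. Indeed, those who precede her have mass at most $(\frac M2-3)+1+1+o(1)<\frac M2$.

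With probability $1-O(1/M)$, none of the chosen family's four tie-breakers lies within $3/M$ of $1/2$. Assume this. Let $B_i$ be the event that child $i$ has a tie-breaker below $1/2$ at $d_i$, and let $C_i$ be the same event at $c_i$. Let $Y_i$ be the indicator of $B_i\cup(C_{3-i}\setminus B_{3-i})$.

Under $t_i$, child $i$ attends $d_i$ whenever $Y_i=1$. This is immediate on $B_i$. On $C_{3-i}\setminus B_{3-i}$, the sibling cannot be backed at his first choice, so he attends $d_i$ and provides a low tie-breaker there.

Under $t$, child $i$ attends $d_i$ only if $Y_i=1$. Outside $B_i$, she needs her sibling to attend $d_i$ with a low tie-breaker, which requires $C_{3-i}$ and excludes $B_{3-i}$. Moreover, on $(C_1\cap C_2)\setminus(B_1\cup B_2)$ we have $Y_1=Y_2=1$, while at most one child attends her first choice. This event has probability $1/16$, so $G_1+G_2\ge\frac1{16}-O(1/M)$.

Letting $M$ grow proves both bounds. Finally, the sibling reports the main list with probability $M/(M+1)$, so averaging over his list changes each $G_i$ by $O(1/M)$. $\square$

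## C. Appendix to Section 5: Soft Priorities

### C.1. Proof of Theorem 2

**Instance construction.** Let $\theta$ be sufficiently small, and put $\sigma=\theta^2$ and $M=1/\sigma$. The main types are those of Table 1. All other types of the same kinds are called *stray*, and they have positive weights summing to $\sigma/2$.

The following students are in group 1:

- in every two-child family, the level-1 child at $c_4$ and the level-2 child at $c_2$;
- level-1 movers at $c_1$, and level-2 movers at $c_3$.

In all other cases students are in group 2. In particular, $\alpha$ and $\beta$ are of the same kind and differ only in the list of the level-1 child. The capacity coefficients are as follows.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| Level 1 | $1+\theta+3\sigma$ | $\theta+3\sigma$ | $1+3\sigma$ | $1+\theta+3\sigma$ |
| Level 2 | $1-\sigma$ | $1+\theta+3\sigma$ | $1+3\sigma$ | $1$ |

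The classes $(c_2,1)$, $(c_3,1)$ and $(c_1,2)$ are crowded. We call the other five *open*. Steps 1 to 3 concern a regular market with $n$ large. In such a market, Lemma 2(b) applies to every open class, and lucky two-child families have mass $O(\sigma)$.

**Step 1: A hard stable matching $\mu^*$.** For a level-2 student $b$, let $h(b)$ be her favorite listed school other than $c_1$, or being unassigned if there is none. In every two-child family that is not of type $\alpha$, declare the level-1 child *favored* at $h(b)$, where $b$ is her sibling.

Run DA in level 1 with unlimited capacity at $c_1$ and $c_4$. Schools $c_2$ and $c_3$ rank favored students first and otherwise follow the tie-breakers. Call a level-2 student *pulled* if she ranks $c_1$ first and her sibling is currently at $c_1$. Only $\alpha$-families and stray families contain pulled students.

The crowd students at $(c_2,1)$ with a tie-breaker at most $\sigma/2$ have mass $\frac12+o(1)$, which exceeds the capacity of that class. So every level-1 $\alpha$-child with a larger tie-breaker is rejected by $c_2$ and goes to $c_1$. The pulled students therefore have mass at least $1-\sigma/2-o(1)$, and they outnumber the seats of $(c_1,2)$.

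While more than $q_{c_1}^2$ students are pulled, repeat the following *promotion*. Take a level-1 $\alpha$-child at $c_1$, declare her favored at $c_2$, let her apply there again, and continue DA.

No favored student is ever rejected by the school at which she is favored. At $c_3$, the favored students have mass at most $1+\sigma/2+o(1)$. At $c_2$, we argue by induction on the promotions. If all children promoted so far are at $c_2$, the pulled mass is at most $1+\sigma/2+o(1)$ minus the promoted mass. So a further promotion occurs only while the promoted mass is at most $3\sigma/2+o(1)$. After it, the students favored at $c_2$ have mass at most $\theta+2\sigma+o(1)$, which is below capacity.

It follows that the process stops. Each promotion removes one pulled student, and the ensuing rejections can only add pulled students. Hence it stops with exactly $q_{c_1}^2$ of them. Assign these students to $c_1$, and assign every other level-2 student $b$ to $h(b)$. This defines $\mu^*$.

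In $\mu^*$, all $\beta$-families are together at $c_2$, all $\gamma$-families are together at $c_3$, and all movers have their first choice. The $\alpha$-families are together at $c_1$, except for a mass of at most $3\sigma/2+o(1)$, who are at $c_2$. Adding the outsiders and the stray students, we see that every open class is within its true capacity. Nobody prefers an open class to her assignment, so everyone in an open class is entitled to it. We now check the crowded classes.

- The class $(c_1,2)$ is full. Each of its students has a sibling who is a provider at $c_1$, so she is prioritized. A level-2 student who prefers $c_1$ to her assignment ranks it first and is not pulled. She therefore has no sibling at $c_1$ and is not prioritized.
- Let a level-1 student $s$ prefer $c\in\{c_2,c_3\}$ to her assignment. Then she was rejected by $c$, the class is full, and she is not favored there. She has no sibling at $c$: otherwise she would be favored, unless she is an $\alpha$-child at $c_1$, whose sibling is pulled. So $s$ is not prioritized. Each favored student in the class has a sibling who is a provider at $c$, and is thus prioritized. By DA, each other student in the class has a smaller tie-breaker than $s$.

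Hence $\mu^*$ is hard stable.

**Step 2: A bound for every soft stable matching.** Fix a soft stable matching $\mu$ and define the following masses:

- $x_\ell$, of the level-$\ell$ children of $\alpha$-families at $c_1$;
- $v_\ell$, of the level-$\ell$ children of $\gamma$-families at $c_3$;
- $y$, of the level-1 children of $\beta$-families at $c_2$.

Lemma 3 gives $x_2\le x_1+O(\sigma)$ and $v_1\le v_2+O(\sigma)$. It also shows that the level-2 $\beta$-children at $c_1$ have mass $O(\sigma)$, since their siblings do not list $c_1$.

By Lemma 2(b), every level-2 child of type $\alpha$ or $\beta$ attends $c_1$ or $c_2$, and every level-2 mover attends $c_2$ or $c_3$. Counting the seats of $(c_2,2)$ and $(c_3,2)$ gives
$$(1+\theta-x_2)+1+v_2\le2+\theta+O(\sigma).$$
Thus $v_2\le x_2+O(\sigma)$, and so
$$v_1\le x_1+O(\sigma).\tag{1}$$

By Lemma 2(b) again, the level-1 children of types $\beta$ and $\gamma$ who miss their first choice attend $c_4$. This leaves room at $c_4$ for movers of mass at most $y+v_1+O(\sigma)$. We now find three disjoint sets of students who are entitled to $(c_1,1)$.

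- The remaining level-1 movers are entitled by Lemma 2(b). Their mass is at least $1+\theta-y-v_1-O(\sigma)$.
- The level-1 children of unlucky $\alpha$-families at $c_1$ cannot be backed, because their siblings are not entitled to the crowded class $(c_1,2)$. They are entitled by Lemma 2(a), and their mass is at least $x_1-O(\sigma)$.
- Let $p$ be the largest tie-breaker at $c_1$ in the second set, or $0$ if that set is empty. Regularity gives $p\ge x_1-O(\sigma)$. Every outsider with a tie-breaker below $p$ demands $c_1$ and precedes an entitled student, so she is entitled. These outsiders have mass at least $\theta x_1-O(\sigma)$.

At most $q_{c_1}^1$ students are entitled to the class. Therefore
$$(1+\theta-y-v_1)+x_1+\theta x_1\le1+\theta+O(\sigma).$$
With (1), this yields $\theta x_1\le y+O(\sigma)$, that is, $x_1\le y/\theta+O(\theta)$.

The $\beta$-families, the stray families and the $\alpha$-families together at $c_2$ have total mass $O(\theta)$. So the families that are together have mass at most $x_1+v_1+O(\theta)$, out of $2+O(\theta)$. Hence
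$$\tau(\mu)\le y/\theta+O(\theta).\tag{2}$$

**Step 3: Rank-optimal matchings.** Define a student's *score* as the length of her list plus one minus her rank. Minimizing the sum of ranks is the same as maximizing the total score. In a soft stable matching, the total scores satisfy the following upper bounds, each up to $O(\theta)$.

| Students | Level 1 | Level 2 |
|---|---|---|
| $\alpha$-children | $x_1$ | $1+x_2$ |
| $\gamma$-children | $1+v_1$ | $v_2$ |
| Movers | $1+v_1$ | $1+x_2$ |
| Crowds | $1-v_1$ | $1-x_2$ |
| All others | $0$ | $0$ |

The bounds for movers hold because $\gamma$-children of mass $1-v_1$ occupy $(c_4,1)$ and $\alpha$-children of mass $1-x_2$ occupy $(c_2,2)$. The bounds for crowds follow from the capacities.

The total score is thus at most $6+x_1+x_2+v_1+v_2+O(\theta)$, while the score of $\mu^*$ is at least $10-O(\theta)$. Since $\mu^*$ is both hard and soft stable, a rank-optimal matching of either sort has $x_1+x_2+v_1+v_2\ge4-O(\theta)$. The families that it keeps together have mass at least
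$$(x_1+x_2-1)+(v_1+v_2-1)-o(1)\ge2-O(\theta).$$
Hence $\tau\ge1-O(\theta)$, which proves part 1 for small $\theta$.

**Step 4: Incentives.** By Step 1, both hard and soft mechanisms return a soft stable matching in every large regular market. Let $E$ be the event that the level-1 child of the chosen family attends $c_2$. Lemma 1(a) and the capacity of $(c_2,1)$ give $\Pr_\alpha[E]=O(\theta)$. Since $c_2$ is this child's first choice in $\alpha$, Lemma 1(b) gives $\Pr_\beta[E]\le\varepsilon+O(\theta)$.

By Lemma 1(a), $\mathbb E[y]=\theta\Pr_\beta[E]+o(1)$. Taking expectations in (2), we obtain $\mathbb E[\tau]\le\varepsilon+O(\theta)$. This proves part 2. $\square$

**Proof of Proposition 1 and Corollary 1.** With probability $\varepsilon$, independently of the reports, return a soft stable matching with the largest number of families together. Otherwise, run DA with the initial orders. A misreport gains at most $1$ in the first case and nothing in the second. This proves the proposition. The corollary follows from the proposition and from Theorem 2 with $\delta\to0$. $\square$

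### C.2. Proof of Theorem 3

**Instance construction.** Let $\sigma$ be sufficiently small and put $M=1/\sigma^2$. The schools are $c_1,c_2,c_3$, and every class has coefficient $1+\sigma$. For level $\ell$, put $d_\ell=c_{3-\ell}$ and define the lists
$$P_\ell:\ d_\ell\succ c_\ell,\qquad Q_\ell:\ d_\ell\succ c_3 .$$
The main types are:

- two-child families $t_1=(P_1,Q_2)$ and $t_2=(Q_1,P_2)$, each of weight $1$;
- in each level $\ell$, movers without siblings who list $c_3\succ c_\ell$, of weight $1$;
- in each level $\ell$, students without siblings who list only $d_\ell$, of weight $M$.

Children with a sibling are in group 1 at $c_3$, and level-$\ell$ movers are in group 1 at $c_\ell$. In all other cases students are in group 2. The remaining types are stray and have total weight $\sigma^2$. They include $t_0=(P_1,P_2)$.

The classes $(d_\ell,\ell)$ are crowded. In a large regular market, Lemma 2(b) applies to the other classes, and a share $O(\sigma^2)$ of each type is lucky. A family of type $t_\ell$, $\ell\in\{1,2\}$, has a *$P$-child* in level $\ell$ and a *$Q$-child* in level $3-\ell$. The only school on both of their lists is $c_\ell$. Two facts hold for such a family when it is unlucky.

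(F1) In a soft stable matching, the $P$-child does not attend $d_\ell$, and if she attends $c_\ell$ she is entitled to it. This follows from Lemmas 3 and 2(a).

(F2) In a hard stable matching, if the $P$-child attends $c_\ell$, then so does the $Q$-child. Otherwise the $Q$-child would be backed, and her class would be filled by students with a sibling at $c_\ell$. These come from $t_\ell$ or from stray types, so their mass is at most $1+\sigma^2+o(1)<1+\sigma$.

**Hard stable matchings.** Apply Lemma 4 with unlimited capacity in the open classes. Facts (F1) and (F2) do not depend on these capacities. So all unlucky $t_\ell$-families are together at $c_\ell$, and all movers attend $c_3$. Each open class then holds a mass of at most $1+O(\sigma^2)$, which is within its true capacity. Thus a hard stable matching exists.

In any matching, let $x_\ell$ and $r_\ell$ be the masses of the $t_\ell$-families whose $P$-child and whose $Q$-child, respectively, attend $c_\ell$. In a hard stable matching, (F2) gives $r_\ell\ge x_\ell-O(\sigma^2)$.

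Suppose that the $P$-child of some $t_\ell$-family is unassigned. Then $(c_\ell,\ell)$ is full. The $P$-children and stray students cannot fill it, so it contains a mover, and hence $(c_3,\ell)$ is also full. Counting the seats of these two classes gives
$$2+2\sigma\le1+(1-r_{3-\ell})+x_\ell+O(\sigma^2).$$
It follows that $x_\ell\ge x_{3-\ell}+2\sigma-O(\sigma^2)>x_{3-\ell}$.

Consequently, for an index $\ell$ that minimizes $x_\ell$, no such $P$-child is unassigned, and (F1) gives $x_\ell\ge1-O(\sigma^2)$. So $x_1,x_2,r_1,r_2$ are all at least $1-O(\sigma^2)$, which proves part 1.

**Soft mechanisms.** Fix a soft stable matching in a large regular market. Let $\lambda_\ell$ be the largest tie-breaker of a group-2 student entitled to $(c_\ell,\ell)$, or $0$ if there is none. Lemma 3 and regularity give $r_\ell\le\lambda_\ell+O(\sigma^2)$.

By Lemma 2(b), $Q$-children of mass $1-r_{3-\ell}-o(1)$ occupy $(c_3,\ell)$. So movers of mass at least $1-r_{3-\ell}-O(\sigma)$ attend $(c_\ell,\ell)$ and are entitled to it. By (F1), every unlucky $P$-child of type $t_\ell$ demands $c_\ell$, so she is entitled if her tie-breaker is at most $\lambda_\ell$. The entitled students fit in the class, and therefore $\lambda_\ell\le r_{3-\ell}+O(\sigma)$.

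It follows that $r_1,r_2,\lambda_1,\lambda_2$ differ by $O(\sigma)$. Put $\lambda=\max\{\lambda_1,\lambda_2\}$. Then $\tau\le\lambda+O(\sigma)$.

Now consider an unlucky family of type $t_0$, with children $s_1$ and $s_2$. By Lemma 3, at most one child attends her first choice, and this requires $\min\{p_{s_1,c_1},p_{s_2,c_2}\}\le\lambda$. These two tie-breakers are independent or equal, depending on the rule. By regularity, the share of $t_0$-families that satisfy the condition is at most $2\lambda-\lambda^2+o(1)$.

Child $s_2$ can turn $t_0$ into $t_1$, and child $s_1$ can turn it into $t_2$. Applying Lemma 1 to their first choices and adding the two inequalities gives
$$\mathbb E[r_1+r_2]\le\mathbb E[2\lambda-\lambda^2]+2\varepsilon+O(\sigma).$$
Since $r_1+r_2\ge2\lambda-O(\sigma)$, we obtain $\mathbb E[\lambda^2]\le2\varepsilon+O(\sigma)$. By Jensen's inequality, $\mathbb E[\tau]\le\sqrt{2\varepsilon}+O(\sqrt\sigma)$, which proves part 2. $\square$

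### C.3. Proof of Theorem 4

**Instance construction.** For each $i$, the class $(c_i,i)$ has coefficient $W+1$ and can seat everyone. For $j\ne i$, the class $(c_j,i)$ has coefficient $2$. It is crowded by level-$i$ students without siblings, of weight $M$, who list only $c_j$. The other one-child types have arbitrary positive weights.

For a nonempty set $S\subseteq\{1,\dots,k\}$, define the $k$-child type $t_S$ as follows. Child $i$ first lists the schools of $U_i=\{c_j:j\ne i\}$ in index order. She then lists $c_i$ if and only if $i\in S$. Put $t_j=t_{\{j\}}$. The $k$-child types have positive weights summing to $1$, of which at least $1-\delta$ is shared equally by $t_1,\dots,t_k$.

Let $R$ be the event that the market is regular and the chosen family is unlucky. Its probability is at least $1-\eta-o(1)$, where $\eta=3k^2/M$.

**Outcomes within a family.** Suppose that $R$ holds and the type is $t_S$. Members of $Z$ are entitled. So by Lemma 3, child $j$ can belong to $Z$ only if she attends $c_j$, which requires $j\in S$.

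If child $j$ belongs to $Z$, every sibling $i$ is backed at $c_j$. Students with siblings cannot fill $(c_j,i)$, so child $i$ obtains $c_j$ or a better school. That school lies in $U_i$, and thus child $i$ is not in $Z$. Conversely, by Lemma 3, child $i$ attends a school in $U_i$ only if a sibling is in $Z$.

In summary, at most one child belongs to $Z$, and child $i$ attends a school in $U_i$ exactly when a sibling of hers belongs to $Z$.

**Incentives.** Let $f_j(S)=\Pr_{t_S}[R\text{ and child $j$ is in }Z]$ and $f(S)=\sum_{j\in S}f_j(S)$. Then $f(S)\le1$. For $|S|\ge2$ and $i\in S$, child $i$ can turn $t_S$ into $t_{S\setminus\{i\}}$ by deleting $c_i$. Lemma 1(b), applied to $U_i$, gives
$$f(S\setminus\{i\})\le f(S)-f_i(S)+\varepsilon',\qquad\text{where }\varepsilon'=\varepsilon+\eta+o(1).$$

Let $F_m$ be the average of $f(S)$ over the sets of size $m$. Averaging the inequality over these sets and over $i\in S$ yields $F_{m-1}\le(1-\frac1m)F_m+\varepsilon'$. Equivalently,
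$$\frac{F_{m-1}}{m-1}\le\frac{F_m}{m}+\frac{\varepsilon'}{m-1}.$$
Summing over $m=2,\dots,k$ gives $F_1\le\frac1k+\varepsilon'H_{k-1}$.

Finally, suppose that the type is $t_j$, that $R$ holds, and that child $j$ is not in $Z$. Then no child of the family is in $Z$. So child $j$ attends $c_j$ and is entitled to it, while her siblings are unassigned and demand $c_j$. She is therefore an ignored provider. Averaged over $j$, this event has probability at least $1-\eta-o(1)-F_1$. Choosing $M$ so that $\eta(1+H_{k-1})\le\delta$ completes the proof. $\square$

### C.4. Proof of Proposition 2

The mechanism runs DA once per level, so it takes polynomial time. Call a student *favored* at $c$ if she has a sibling that is an anchor assigned to $c$.

**Stability.** An anchor is not favored anywhere. Hence everyone who precedes her in the initial order at her school $c$ also precedes her in the order used by DA. By the stability of DA, those among them who demand $c$ attend it. So every assigned anchor is entitled to her school. It follows that a student who demands $c$ is favored there if and only if she is backed there.

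Let $s$ prefer $c$ to her assignment. Her class at $c$ is filled by students who precede her in the order used by DA. Each favored student among them is prioritized, while $s$ is prioritized only if she is favored. So they also precede her in the contingent order, and the matching is stable for $Z$.

**Incentives.** The orders used in a student's level depend only on the groups, the tie-breakers and the outcomes of earlier levels. None of these depends on her list. Since student-proposing DA is strategy-proof for fixed orders (Dubins and Freedman 1981, Roth 1982), she cannot gain by changing it.

**Guarantee.** In a family of $k'\le k$ children in distinct levels, each child is the anchor with probability $1/k'$. An anchor who is a provider belongs to $Z$. Hence each child is an ignored provider with probability at most $1-1/k'\le1-1/k$. $\square$
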